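# Operation and valuation of a river of variable-head hydro plants: strong NP-hardness, and an approximation scheme under uniform operating margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horsley and Wrobel solve Koopmans's storage problem for one constant-head plant by shadow-pricing its water. This paper treats a river of $N$ plants whose heads depend on their stocks, over a cycle of $T$ periods with known prices and inflows. Profit maximization is shown to be strongly NP-hard, even for plants in series with constant capacities, wide operating margins and linear heads of arbitrarily small range. So, unless NP = coNP, no efficiently checkable system of shadow prices can always certify the maximum profit. Nevertheless, for each fixed $\varepsilon>0$, a feasible schedule earning at least $1-\varepsilon$ times the maximum can be computed in time polynomial in $N$, $T$ and the longest storage time. This result assumes that each natural flow stays a fixed fraction of turbine capacity away from both zero and that capacity, that the number of headwaters is bounded, that each reservoir can hold a fixed fraction of a period's maximum release, and that the head curves have bounded relative range and slope. If the first two assumptions are dropped and the operating limits may vary over time, no such scheme exists unless P = NP.

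*Keywords*: Storage hydro, cascade, variable head, shadow prices, nonconvex programming, approximation scheme.

*Mathematics Subject Classification*: Primary 90B05. Secondary 90C26, 68W25, 68Q17.

*Journal of Economic Literature Classification*: C61, C63, L94.

## 1 Introduction

Koopmans [12] asked for an optimal water storage policy, together with prices that prove it optimal and value the equipment. For a single price-taking plant with a constant head, Horsley and Wrobel [10] supply both by linear programming duality. They also report that the problem stays convex when the head of that one plant varies with its stock.

Most large hydro schemes consist of several plants on one river, and the release of one plant then sets the head of the next. The product of head and discharge is the standard nonconvexity of hydro scheduling: see the reviews [14] and [15]. It is usually handled by local nonlinear programming [4], by convex relaxation [6], or by integer programming. Dynamic programming finds the global optimum on a grid, but its cost is exponential in the number of reservoirs [16]. Two questions therefore arise. Can Koopmans's programme be completed for a river, perhaps after a change of variables or with more elaborate prices? And if not, can the river still be operated and valued to any prescribed accuracy without exponential growth in the work?

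The answer to the first question is no, on the usual complexity assumptions. The problem is strongly NP-hard for plants in series with constant capacities and almost constant, linear heads (Theorem 8 and Corollary 9). No start-up costs or other discrete choices are involved.

The answer to the second is yes (Theorem 6 and Corollary 7). The main hypothesis is a uniform version of Horsley and Wrobel's condition [10, (20)], which puts the natural flow strictly between zero and the turbine capacity. In addition, the number of headwaters is bounded, no reservoir is negligible relative to one period's flow, and the revenues are Lipschitz. The number of plants and the number of periods are both unrestricted, and the schedule found meets every constraint exactly. The running time is polynomial for each fixed accuracy, provided the storage times are polynomially bounded. The hard rivers of Theorem 8 satisfy all these hypotheses, so the time cannot also be polynomial in $1/\varepsilon$ unless P = NP.

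The closest complexity results known to me are those of Ahmed, He, Li and Nemhauser [1] on concave-cost flows in a grid. There the cost of each arc can be chosen freely, whereas here one price is common to all plants and the only nonlinearity is the physical head effect. I know of no earlier approximation scheme for variable-head rivers that is polynomial in both $N$ and $T$.

Several ingredients are borrowed. The cumulative stocks are the echelon stocks of Clark and Scarf [5]. The shifted dissection, with a logarithmic amount of information on each boundary, is Arora's [2], and the shifting of discarded layers is as in Baker [3]. The count of Lipschitz functions follows Kolmogorov and Tikhomirov [11], and joining competitors by cut-off functions is a standard device of the calculus of variations [7]. What is added is a way to join coarse descriptions of a schedule across all scales so that the constraint errors do not accumulate (Lemma 4).

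Section 2 sets out the technology, and Section 3 gives heuristics. Sections 4 and 5 construct the scheme, and Section 6 states its guarantee. Sections 7 and 8 contain the hardness results. All proofs are in the Appendix.

## 2 River technology

The plants $i=1,\dots,N$ form a tree. Each plant except the one at the mouth discharges into the reservoir of a plant $i^+$. The set of plants discharging directly into $i$ is $U(i)$, and $i$ is a *headwater* if $U(i)=\emptyset$. The notation $j\preceq i$ means that $j$ is $i$ or lies upstream of it, and $j\prec i$ excludes equality.

The cycle has $T\ge2$ periods, counted modulo $T$. Reservoir $i$ has a given lateral inflow $e_i(t)\ge0$. A *schedule* consists of releases $q_i(t)$ and end-of-period stocks $s_i(t)$ such that

$$s_i(t)-s_i(t-1)=e_i(t)+\sum_{j\in U(i)}q_j(t)-q_i(t).\tag{1}$$

As in [10], the stock at the start of the cycle is a decision variable. A schedule is *feasible* if

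$$\underline s_i(t)\le s_i(t)\le\overline s_i(t),\qquad \underline q_i(t)\le q_i(t)\le\overline q_i(t).\tag{2}$$

The stock limits lie in $[0,k_i]$ and the release limits in $[0,K_i]$, where $k_i$ and $K_i$ are the storage and release capacities.

**Definition** A pair $v=(i,t)$ is a *site*. Its *operating point* is

$$z_v=\left(\frac{q_i(t)}{K_i},\ \frac{s_i(t-1)}{k_i},\ \frac{s_i(t)}{k_i}\right).$$

The limits (2) confine it to a box $\Omega_v\subseteq[0,1]^3$. Operating points are compared in the maximum norm.

The revenue of a site is a function $r_v$ on $\Omega_v$, with a given *weight* $W_v$ such that

$$0\le r_v(z)\le W_v,\qquad |r_v(z)-r_v(z')|\le W_v\|z-z'\|.\tag{3}$$

No concavity or monotonicity is assumed, so efficiency curves and spillways can be included. The data are rational, and the $r_v$ can be evaluated in polynomial time. The operation problem is to

$$\text{maximize }\sum_v r_v(z_v)\text{ subject to (1) and (2).}\tag{4}$$

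Its value is denoted by $\Pi$, and $W:=\sum_vW_v$.

The *standard technology* has the constant limits $0\le s_i\le k_i$ and $0\le q_i\le K_i$, an electricity price $p_t\ge0$, and positive, piecewise linear head curves $h_i$. Flows are constant within a period, so the revenue is

$$r_{(i,t)}=p_t\,q_i(t)\int_0^1h_i\big((1-x)s_i(t-1)+x\,s_i(t)\big)\,\mathrm dx.\tag{5}$$

If, for some constant $b$,

$$\max h_i+k_i\operatorname{Lip}(h_i)\le b\min h_i\quad\text{for all }i,\tag{6}$$

then (3) holds with $W_{(i,t)}=b\,p_tK_i\min h_i$.

The approximation results use three assumptions, with a constant $a\in(0,1/2]$ and a number $B\ge1$.

- **(A1)** There is a *reference schedule* $(s^\circ,q^\circ)$ that meets every stock limit with slack at least $ak_i$ and every release limit with slack at least $aK_i$.
- **(A2)** The number $H$ of headwaters is at most $1/a$.
- **(A3)** $aK_i\le k_i\le BK_i$ for every $i$.

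A reference schedule can be found by linear programming. For the standard technology, (A1) holds if the natural flows $E_i(t):=\sum_{j\preceq i}e_j(t)$ satisfy

$$aK_i\le E_i(t)\le(1-a)K_i,\tag{7}$$

since each plant can then pass its natural flow with its reservoir half full. Condition (7) is the uniform version of [10, (20)]. Plants in series always satisfy (A2).

## 3 Heuristics for the head effect and for its approximation

Suppose that a reservoir with head $1+\beta s$ receives a parcel of water of size $x$ from upstream, and releases it later. The parcel raises its own average head by $\beta x/2$, so its output contains the term $\beta x^2/2$. The lower plant thus has increasing returns in a decision of the upper one, and it favours parcels that are as large as possible or absent altogether. This all-or-nothing preference is the source of hardness.

Approximation rests on a different observation. Draw the river on one axis, measuring distance by storage capacity, and draw time on the other. The total stock held upstream of a point is then a Lipschitz function on each unbranched stretch. Its two partial differences give the local stock and the release. Suppose that two feasible schedules have totals within $\eta w$ of each other on a strip of width $w$. One can pass from the first to the second across the strip while violating the limits by only $O(\eta)$, and (A1) can absorb a violation of that size.

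A region of side $\delta$ therefore needs to tell its surroundings very little. It is enough to describe the schedule to precision $\eta w$ on a border of width $w$, which takes $O(\delta/(w\eta^2))$ bits apart from a few starting values. The revenue in the border is written off. A recursive dissection has logarithmically many levels, so $\delta/w$ need only be logarithmic, and each region then has polynomially many descriptions.

One difficulty remains. If the violations from different levels were added up, $\eta$ would have to shrink with the number of levels, and the running time would no longer be polynomial. The borders of different levels are therefore made disjoint.

## 4 Cumulative stocks and the reference schedule

The margin in (A1) is used through the following fact.

**Lemma 1 (Restoring feasibility)** *Assume (A1), and let $0<\theta<1$. Suppose that, at every site $v$, a schedule's operating point is within $a\theta$ of some $z'_v\in\Omega_v$. Then its mixture with the reference schedule, with weight $\theta$ on the latter, is feasible. The mixture's operating points are within $2\theta$ of the $z'_v$.*

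Schedules correspond one-to-one to real arrays $S$ indexed by the sites, through

$$S_i(t):=\sum_{j\preceq i}\big(s_j(t)-s_j^\circ(t)\big).$$

Indeed, summing (1) over $j\preceq i$ gives

$$s_i=s_i^\circ+S_i-\sum_{j\in U(i)}S_j,\qquad q_i(t)=q_i^\circ(t)-S_i(t)+S_i(t-1).\tag{8}$$

The feasible arrays form a polytope $\mathcal P$.

From here to the end of Section 5, (A1)–(A3) are assumed and all the $K_i$ equal 1. Unequal release capacities are dealt with in Theorem 6.

**Notation** Put $u_i=0$ at the mouth, and $u_j=u_i+k_i$ for $j\in U(i)$. Place the site $(i,t)$ at the point $(u_i,t)$ of the cylinder $\mathbb R\times(\mathbb R/T\mathbb Z)$, which carries the $\ell^1$ distance $d$. Several sites may share a point. Two sites are *neighbours* if their plants are equal or adjacent and their times differ by at most 1. A *reach* is a maximal path of plants in which every plant but the uppermost has exactly one plant discharging into it.

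There are fewer than $2H$ reaches. By (8), every $S\in\mathcal P$ is 1-Lipschitz for $d$ on the sites of each reach. Also $|S|\le NB$ and $0\le u_i\le NB$.

## 5 Dissection of the river and the cycle

Fix $\varepsilon\in(0,1)$. Choose $\delta_0\in[1,2)$ so that $T/\delta_0$ is a power of 2. Put $\delta_\ell=2^\ell\delta_0$, and let $L$ be the least integer with $\delta_L\ge\max(T,NB)$. Set

$$\theta=\frac\varepsilon4,\qquad\eta=\frac{a^3\theta}{12},\qquad m=\left\lceil\frac{32(L+1)}{\varepsilon}\right\rceil,\qquad w_\ell=\frac{\delta_\ell}{m}.\tag{9}$$

Given a shift $(\alpha,\alpha')$, the *lines of level* $\ell\in\{0,\dots,L\}$ are $u\equiv\alpha$ and, if $\delta_\ell<T$, also $t\equiv\alpha'$, both modulo $\delta_\ell$. They divide the cylinder into half-open *cells*. Only cells containing a site are kept. With a root added above level $L$, these form a tree in which each node has at most four children. The parent of $C$ is $C^+$, and the cells of level 0 are the *leaves*. Write $w_C=w_\ell$ for a cell of level $\ell$, and $w_C=2w_L$ for the root.

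Each cell has a cut-off function $\chi_C$ and a *core* $\{\chi_C=1\}$. The root has $\chi\equiv1$. Going down the tree, put

$$R_C:=C\cap\operatorname{core}(C^+),\qquad\chi_C(x):=\min\left\{1,\frac{d(x,\text{complement of }R_C)}{w_C}\right\}.\tag{10}$$

Each $R_C$ is empty, or is the product of an interval with an arc or with the whole circle. The *frames* $\{0<\chi_C<1\}$ are pairwise disjoint. This is because siblings are disjoint, and the frames of a cell's descendants lie in its core.

**Lemma 2 (Choice of the shift)** *A shift can be found, in time polynomial in $N,T,B$ and $1/\varepsilon$, for which the sites outside the cores of the leaves have total weight at most $\varepsilon W/4$.*

The *border* $\partial C$ consists of the sites $v'$ that have a neighbour $v$ with $\chi_C(v)\ne\chi_C(v')$. Let $Z_C$ be the union of the borders of $C$ and of its children. For a leaf, add to $Z_C$ the sites in $C$ and all their neighbours.

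**Lemma 3 (Short catalogues)** *For each node $C$ there is a catalogue $\mathcal G_C\subseteq\mathcal P$ such that every $S\in\mathcal P$ is within $\eta w_C$ of some $G\in\mathcal G_C$ at all the sites of $Z_C$. It has at most $(NTB)^{O(a^{-7}\varepsilon^{-3})}$ entries, and it can be computed by solving that many linear programmes.*

Each entry is a feasible schedule for the whole river, although it is chosen only for its values on $Z_C$.

**Definition** A *selection* picks one $G_C\in\mathcal G_C$ for each node. It is *consistent* if

$$|G_C-G_{C^+}|\le3\eta w_C\quad\text{on }\partial C\tag{11}$$

for every $C$ other than the root. Its *score* is the sum, over the leaves $C$, of the revenue that $G_C$ earns at the sites in $\operatorname{core}(C)$.

**Lemma 4 (Joining the entries)** *For a consistent selection, let*

$$\widetilde S:=G_{\mathrm{root}}+\sum_{C\ne\mathrm{root}}\chi_C\,(G_C-G_{C^+}).\tag{12}$$

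*Then $(1-\theta)\widetilde S$ is feasible, and its revenue is at least the score minus $\varepsilon W/2$.*

## 6 Near-optimal operation and valuation

Condition (11) links a cell only to its parent. The best consistent selection can therefore be found by dynamic programming on the tree of cells.

**Proposition 5 (Equal release capacities)** *Assume (A1)–(A3), with all the $K_i$ equal. Then a feasible schedule earning at least $\Pi-\varepsilon W$ can be computed in time $(NTB)^{O(a^{-7}\varepsilon^{-3})}$ times a polynomial in the length of the data.*

The release capacities need not in fact be comparable with one another.

**Theorem 6 (Approximation scheme for a river)** *Fix $a$ and $\varepsilon$. For every river satisfying (A1)–(A3), with revenues satisfying (3), a feasible schedule earning at least $\Pi-\varepsilon W$ can be computed in time polynomial in $N$, $T$, $B$ and the length of the data.*

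For the standard technology the error is a relative one. The guarantee also extends to operation in continuous time, as in [10].

**Corollary 7 (Variable heads)** *Fix $a$, $b$ and $\varepsilon$. For the standard technology, assume (6), (7), (A2) and (A3). Then a feasible schedule earning at least $(1-\varepsilon)\Pi$ can be computed in time polynomial in $N$, $T$, $B$ and the length of the data. This remains true if releases may be arbitrary measurable functions of time, with the price and the inflows still constant in each period.*

*Comment:* Applied before and after an investment, with the assumptions holding in both cases, the scheme gives the investment's operating value to within $\varepsilon$ times the larger profit. It does not give the derivatives of $\Pi$.

## 7 Hardness of exact operation and of price certificates

**Theorem 8 (Strong NP-hardness)** *There is a constant $c$ such that it is NP-hard to compute $\Pi$ with relative error $(NT)^{-c}$ for the standard technology. This holds even when all of the following are true:*

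1. *The plants are in series, with $K_i=1$ and $3\le k_i\le T$.*
2. *The price is positive, and (7) holds with $a=1/4$.*
3. *Each head is linear and nondecreasing, and varies by less than any fraction fixed in advance.*
4. *All the data are ratios of integers bounded by a polynomial in $NT$.*

With constant heads, every true bound $\Pi\le\overline\Pi$ has a short proof, namely an optimal system of water prices. With variable heads, nothing can take its place in general.

**Corollary 9 (No general price certificate)** *Unless NP = coNP, there is no system of certificates, of polynomial length and checkable in polynomial time, that proves exactly the true bounds $\Pi\le\overline\Pi$ for the rivers of Theorem 8. Unless P = NP, the time in Corollary 7 cannot be made polynomial in $1/\varepsilon$ as well, for period-by-period operation.*

## 8 The case of no operating margin

Theorem 6 cannot hold for arbitrary rivers.

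**Proposition 10 (No scheme without the assumptions)** *If (A1) and (A2) are dropped, there is an $\varepsilon>0$ for which it is NP-hard to approximate $\Pi$ within the factor $1-\varepsilon$. This holds for the revenue (5) with a constant price and linear heads, under time-varying limits (2).*

## 9 Conclusions

The price method of Koopmans and of Horsley and Wrobel has no efficient exact counterpart for a river with variable heads, on the usual complexity assumptions. However, the condition that gives Horsley and Wrobel their shadow prices has a second use. In uniform form, with (A2) and (A3), it lets the parts of a river be coordinated through short descriptions of their borders. For any fixed accuracy, this removes the exponential dependence on the number of reservoirs.

The degree of the polynomial is far too large for the scheme to be used as it stands. The analysis also does not cover random inflows, an unbounded number of small tributaries, or the effect of one reservoir on the tailwater of the plant above it.

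## A Proofs

**Proof of Lemma 1 (Restoring feasibility).** By (A1), $\Omega_v$ contains the ball of radius $a$ about the reference point $z_v^\circ$. By convexity it contains the ball of radius $a\theta$ about $(1-\theta)z'_v+\theta z_v^\circ$. The mixture's operating point lies in this ball. Since $\Omega_v$ has diameter at most 1, that point is within $a\theta+\theta\le2\theta$ of $z'_v$. ∎

**Proof of Lemma 2 (Choice of the shift).** Call a site *good* if, for every $\ell$, it is at distance at least $2w_\ell$ from all the lines of level $\ell$.

A good site in a cell $C$ is at distance at least $2w_C$ from the complement of $R_C$. This is clear at level $L$. If it holds for $C^+$, then the site is at distance at least $w_{C^+}=2w_C$ from the complement of $\operatorname{core}(C^+)$, so it holds for $C$. A good site therefore lies in the core of its leaf.

Choose $\alpha$ and $\alpha'$ uniformly among the multiples of $w_0$, modulo $\delta_L$ and $T$ respectively. For each level and direction, a given site is too close to a line with probability at most $4w_\ell/\delta_\ell=4/m$. So it fails to be good with probability at most $8(L+1)/m\le\varepsilon/4$. There are polynomially many shifts, and all can be tried. ∎

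**Proof of Lemma 3 (Short catalogues).** An $(x,y)$-*block* is the set of sites of one reach that lie in the product of an interval of length $x$ and an arc of length $y$. The first step is to cover $Z_C$ by a few thin blocks.

Let $C$ have level $\ell$, and write $R_C=I\times J$. Then $\chi_C(u,t)=\min\{\chi^I(u),\chi^J(t)\}$, where each factor varies only on at most two end zones of length at most $w_\ell$. Take neighbours at $(u,t)$ and $(u',t')$ with different values of $\chi_C$. At least one of them is in $R_C$, so $t'$ is within 1 of $J$.

- If $\chi^I(u)\ne\chi^I(u')$, the interval between $u$ and $u'$ meets an end zone of $I$. Either $u'$ is in that zone, or the interval contains an endpoint of the zone. On each path from a headwater to the mouth, a given point lies in at most two intervals $[u_{j^+},u_j]$. So the second alternative involves only $O(H)$ plants.
- Otherwise $u'\in I$ and $\chi^J(t)\ne\chi^J(t')$. Then $t'$ is in an end zone of $J$, or is one of the $O(1)$ times within 1 of an endpoint of such a zone.

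Thus $\partial C$ is covered by $O(H)$ blocks with $\min(x,y)\le w_C$ and $\max(x,y)\le3mw_C$. The borders of its children are covered in the same way. The extra sites for a leaf number $O(a^{-2})$, because adjacent plants are at least $a$ apart. Treat each of them as a $(0,0)$-block.

Put $\rho=\eta w_C/5$. In an $(x,y)$-block, choose at most $1+x/\rho$ plants and $1+y/\rho$ times so that every site is within $2\rho$ of a chosen site. A *pattern* of $S\in\mathcal P$ assigns to each chosen site $v$ an integer $n_v$ with $n_v\rho\le S(v)\le(n_v+1)\rho$. By the Lipschitz property, two arrays with a common pattern differ by at most $5\rho=\eta w_C$ on the block.

To count the patterns, visit the chosen sites column by column, along a zigzag of total length at most $(1+y/\rho)x+y$. The first integer has at most $2NB/\rho+2$ possible values. After a step of length $\lambda$, the next has at most $3+2\lambda/\rho\le3\exp(\lambda/\rho)$. So the block has at most

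$$(2NB/\rho+2)\exp O\big((1+x/\rho)(1+y/\rho)\big)$$

candidate patterns. For a thin block, the argument of the exponential is $O(m/\eta^2)$.

Multiplying over the blocks, and using (9) with $L=O(\log NTB)$, gives $(NTB)^{O(a^{-7}\varepsilon^{-3})}$ joint candidates. For each one, a linear programme finds an array in $\mathcal P$ with that pattern, if there is any. These arrays form $\mathcal G_C$. ∎

**Proof of Lemma 4 (Joining the entries).** Fix a site $v=(i,t)$, and freeze the cut-offs at $v$ to define the array

$$G^v:=G_{\mathrm{root}}+\sum_{C\ne\mathrm{root}}\chi_C(v)\,(G_C-G_{C^+}).$$

The nodes with $\chi_C(v)>0$ form a chain from the root, and $\chi_C(v)=1$ for all of them except possibly the last. The sum therefore telescopes, and $G^v$ is a convex combination of at most two entries. Hence $G^v\in\mathcal P$. If $v$ is in the core of a leaf $C$, then $G^v=G_C$.

Let $v'$ be a neighbour of $v$. Whenever $\chi_C(v')\ne\chi_C(v)$, the site $v'$ is in $\partial C$. So (11) gives

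$$|\widetilde S(v')-G^v(v')|\le3\eta\sum_Cw_C\,|\chi_C(v')-\chi_C(v)|.$$

Join the two points by a shortest path. The function $\chi_C$ is $(1/w_C)$-Lipschitz along the path, and its derivative vanishes almost everywhere outside the frame of $C$. So the term for $C$ in the sum is at most the length of the path inside that frame. The frames are disjoint, and therefore

$$|\widetilde S(v')-G^v(v')|\le3\eta\,d(v,v').\tag{13}$$

By (8) and (13), the releases at $v$ under $\widetilde S$ and $G^v$ differ by at most $3\eta$. Each of the two stocks in $z_v$ involves at most $H+1\le2/a$ neighbours, at distance at most $k_i+1\le2k_i/a$. So the two operating points differ by at most $12\eta/a^2=a\theta$.

Apply Lemma 1, taking for $z'_v$ the operating point of $G^v$ at $v$. The reference array is zero, so the mixture is $(1-\theta)\widetilde S$. By (3), each site counted in the score loses at most $2\theta W_v=\varepsilon W_v/2$. The other sites earn a nonnegative revenue. ∎

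**Proof of Proposition 5 (Equal release capacities).** Normalize $K_i=1$, and use the shift of Lemma 2. Let $S^*$ be optimal. For each $C$, choose an entry within $\eta w_C$ of $S^*$ on $Z_C$. This selection is consistent, because $\partial C\subseteq Z_C\cap Z_{C^+}$ and $w_{C^+}=2w_C$.

At a leaf $w_C\le1$. So at the sites of the leaf, the operating points of $G_C$ and $S^*$ differ by at most $2\eta/a^2\le\theta$. The score is therefore at least

$$\Pi-\varepsilon W/4-\theta W=\Pi-\varepsilon W/2.$$

For a leaf $C$, let $V(C,G)$ be the revenue of $G$ in its core. For any other node, let

$$V(C,G)=\sum_{C'\text{ child of }C}\max\big\{V(C',G'):G'\in\mathcal G_{C'},\ |G'-G|\le3\eta w_{C'}\text{ on }\partial C'\big\},$$

with $\max\emptyset=-\infty$. Maximizing at the root gives a consistent selection of greatest score. There are at most $NT(L+1)+1$ nodes, so Lemma 3 gives the running time. Lemma 4 turns the selection into the required schedule. ∎

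**Proof of Theorem 6 (Approximation scheme for a river).** In this proof, put $\theta=\varepsilon/6$ and $\kappa=a^3\theta/4$. Let $\mu_i$ be the mean release of plant $i$, which is the same for all schedules. It is nondecreasing downstream, and $aK_i\le\mu_i\le K_i$ by (A1).

*Bands.* Let $\lambda(\mu)$ be the piecewise linear function equal to $n$ at $\mu=2^n$ for each integer $n$. Divide the $\lambda$-axis into intervals of length $1/\kappa$, and call every $\lceil1/\theta\rceil$-th interval a *ramp*. Choose the offset so that the plants with $\lambda(\mu_i)$ in a ramp have total weight at most $\theta W$.

Let $\varphi^\nu$ equal 1 between ramps $\nu$ and $\nu+1$, fall linearly to 0 across these two ramps, and vanish elsewhere. Then

$$\sum_\nu\varphi^\nu=1,\qquad\sum_\nu|\varphi^\nu(x)-\varphi^\nu(y)|\le2\kappa|x-y|.$$

Write $\varphi_i^\nu=\varphi^\nu(\lambda(\mu_i))$. *Band* $\nu$ consists of the plants with $\varphi_i^\nu>0$.

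For stock deviations $\sigma=s-s^\circ$, let $D_i(\sigma)$ be the resulting deviation of $q_i$ from $q_i^\circ$, as given by (8). Summation by parts on the tree gives, for any weights $\varphi_j$,

$$D_i(\varphi\sigma)=\varphi_iD_i(\sigma)+\sum_{j\prec i}(\varphi_j-\varphi_{j^+})D_j(\sigma).\tag{14}$$

Also $\mu_j\big(\lambda(\mu_{j^+})-\lambda(\mu_j)\big)\le2(\mu_{j^+}-\mu_j)$. Telescoping along at most $H$ paths therefore yields

$$\sum_\nu\sum_{j\prec i}|\varphi^\nu_j-\varphi^\nu_{j^+}|K_j\le\frac{4\kappa H\mu_i}{a}\le a\theta K_i.\tag{15}$$

*The band problems.* In the problem for band $\nu$, the plants above the band follow the reference schedule. Only the band's own limits are imposed, and only plants with $\varphi^\nu_i=1$ earn revenue.

Within a band, the ratios of the $K_i$ are bounded by a constant $R$ depending only on $a$ and $\varepsilon$. Replace all these $K_i$ by their maximum, keeping the limits (2). Each component of the band then satisfies the hypotheses of Proposition 5, with $a/R$ in place of $a$ and with weights $RW_v$. Using the accuracy $\theta/R$, one obtains in polynomial time solutions $\sigma^\nu$ whose total shortfall is at most $\theta W$. Extend each by zero outside its band.

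*From the river to the bands.* Let $\sigma^*$ be optimal for the whole river. By (14) and (15), the operating points of $\varphi^\nu\sigma^*$ at plant $i$ are within $a\theta$ of those of the feasible deviation $\varphi_i^\nu\sigma^*$. By Lemma 1, $(1-\theta)\varphi^\nu\sigma^*$ is feasible for the band, and it loses at most $2\theta W_v$ at each earning site. So the band optima add up to at least $\Pi-3\theta W$.

*From the bands to the river.* Put $\sigma=\sum_\nu\varphi^\nu\sigma^\nu$. Suppose that $\varphi_j^\nu\ne\varphi_{j^+}^\nu$. Then either $j$ is in the band and $|D_j(\sigma^\nu)|\le K_j$, or $j$ is above it and $D_j(\sigma^\nu)=0$. By (14) and (15), each operating point of $\sigma$ at plant $i$ is thus within $a\theta$ of the $\varphi_i^\nu$-weighted average of those of the $\sigma^\nu$. That average is in $\Omega_v$.

By Lemma 1, $(1-\theta)\sigma$ is feasible and loses at most a further $2\theta W$. The total loss is at most $6\theta W=\varepsilon W$. ∎

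**Proof of Corollary 7 (Variable heads).** By (7), passing the natural flows earns at least $ap_tK_i\min h_i$ at each site. So $W\le(b/a)\Pi$, and it suffices to apply Theorem 6 with accuracy $a\varepsilon/b$.

For continuous time, divide each period into $n$ parts. Replace the releases of any feasible schedule by their averages on these parts. The stocks at the division points are unchanged, so the new schedule is feasible.

By (7), the net inflow rate of reservoir $i$ is at most $2K_i/a$ in absolute value. Within one part, each of the two stock trajectories therefore moves by at most $2k_i/(a^2n)$. Both schedules release the same volume in each part, so their revenues differ by at most $4W/(a^2n)$. Take $n\ge8b/(a^3\varepsilon)$, and apply the first assertion with $\varepsilon/2$ to the refined problem, which has $nT$ and $nB$ in place of $T$ and $B$. ∎

**Proof of Theorem 8 (Strong NP-hardness).** The reduction is from Exact Cover by 3-Sets [9]: given triples from $\{1,\dots,3n\}$, decide whether some of them partition this set. Each element may be assumed to occur in some triple.

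*Step 1: a layered problem.* Give element $\alpha$ the size $\alpha/\Delta$, where the integer $\Delta$ makes the sizes add up to $1/2$. Take $J$ positions, three consecutive ones for each triple. Define layers of sizes $g_{\ell j}$, for $\ell=1,\dots,D$. Consecutive layers are linked by a partition of the positions into intervals, called *groups*.

- In layer 1, a triple's positions carry its total size and two zeros. In layer 2 they carry the sizes of its three elements. The groups are these sets of three positions.
- Each further layer exchanges two adjacent unequal sizes, until the sizes are sorted. The groups are the exchanged pair and singletons.
- The last layer replaces each run $g,\dots,g$ by $g,0,\dots,0$. The groups are the runs.

Thus $D=O(J^2)$. A *solution* is a choice of $x^\ell_j\in\{0,g_{\ell j}\}$ such that layer 1 adds up to $1/2$ and every group sum is preserved from one layer to the next.

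A solution exists if and only if there is an exact cover. Indeed, the first link takes or rejects each triple as a whole. An exchange carries the two choices across, because $0$, $g$, $g'$ and $g+g'$ are distinct. The last layer can add up to $1/2$ only if every element is taken exactly once.

*Step 2: the river.* Take $N=2D$ plants in series, numbered downstream, with $K_i=1$, $k_1=T$ and $k_i=3$ for $i\ge2$. Odd plants have head 1, and even plants have head $1+\beta s$. The groups of plant $2\ell+1$ are those linking layers $\ell$ and $\ell+1$. The groups of an even plant are singletons.

Each period has a *type* $\tau$ and a base price $P(\tau)=4(N+2-\tau)$. In a period of type $\tau$, the *nominal release* of plant $i$ is 1 if $i>\tau$, and 0 otherwise. For $i\ge2$, the *nominal stock* starts at 2 and follows (1) with the nominal releases. The cycle is built from three kinds of piece, each of which changes at most one nominal stock.

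- A *slot* for $i$ is one period of type $i$. If $i<N$, it lowers the nominal stock of $i+1$ by 1.
- A *drain* of $i$ is three periods of type $i-1/2$. It lowers the nominal stock of $i$ by 3.
- A *fill* of $i$ to a given level is twelve periods of type $N+1$. In these, reservoir $i$ receives the constant lateral inflow that raises its nominal stock to that level.

For $j=1,\dots,J$, and for $i=1,\dots,N$ within each $j$, append the following:

1. If $i\ge2$, a fill of $i$: to $3-g_{\ell j}$ when $i=2\ell$, and to 2 when $i$ is odd.
2. A slot for $i$, called slot $(i,j)$.
3. If $i\ge2$ and $j$ ends a group of plant $i$: a fill of $i$ to 3, a drain of $i$, and a fill of $i$ to 2.

If this takes $T_0$ periods, finish with $n_0=\lceil T_0/2\rceil$ periods of type 0. Give reservoir 1 the constant inflow $(n_0+1/2)/T$, which lies in $[1/3,1/2]$. The other lateral inflows are zero outside fills and add up to at most $1/4$ in any period. So (7) holds with $a=1/4$. The nominal stocks are periodic.

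*Step 3: water prices.* Put $\psi_{N+1}=0$ and $\psi_i(t)=\sum_{l\ge i}P(l)$, increased by 1 during the drains of $i$. Let

$$c_i(t)=P(\tau_t)+\psi_{i+1}(t)-\psi_i(t).$$

This vanishes in the slots for $i$. Elsewhere it is at least 1 if the nominal release is 1, and at most $-1$ if it is 0. Multiplying (1) by $\psi_i(t)$ and summing gives

$$\sum_{i,t}P(\tau_t)q_i(t)=\sum_{i,t}\Big[\psi_i(t)e_i(t)+c_i(t)q_i(t)+\big(\psi_i(t+1)-\psi_i(t)\big)s_i(t)\Big]=V_0-\omega.\tag{16}$$

Here $V_0$ is a computable constant, and $\omega$ is the sum of the following terms, all nonnegative for a feasible schedule:

- $|c_i(t)|$ times the distance of $q_i(t)$ from its nominal value;
- $3-s_i$ at the start of each drain of $i$;
- $s_i$ at the end of each drain of $i$.

Let $x_{ij}$ be the release of plant $i$ in slot $(i,j)$. For $i\ge2$, consider the deviation of $s_i$ from its nominal value. To within $\omega$, it equals the slot receipts minus the slot releases since the end of the last drain of $i$. Evaluate it at the start of the next drain and, for even $i$, just before each slot for $i$. Together with the cyclic balance of reservoir 1, this gives

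$$\Big|\sum_{j\in G}(x_{i-1,j}-x_{ij})\Big|\le2\omega,\qquad0\le x_{2\ell-1,j}\le g_{\ell j}+\omega,\qquad\Big|\sum_jx_{1j}-\tfrac12\Big|\le\omega,\tag{17}$$

where $G$ is any group of plant $i$. Write $x^\ell_j:=x_{2\ell-1,j}$.

Conversely, a solution of the layered problem gives a feasible schedule with $\omega=0$. Set $x_{2\ell-1,j}=x_{2\ell,j}=x^\ell_j$, and keep all other releases nominal. An even reservoir then stays in $[0,3]$ by the choice of fill levels. An odd reservoir $i\ge3$ deviates from its nominal stock by at most $1/2$, and only while that stock is in $[1,2]$. Reservoir 1 can hold its entire inflow for the cycle.

*Step 4: the head effect.* Set the actual price to $p_t=P(\tau_t)+\beta\pi_t$, where $\pi_t$ is nonzero only in the slots of even plants. Let $\bar s_i(t)$ be the average stock in period $t$. By (16), the revenue is $V_0-\omega+\beta Q+\beta^2Q'$, where

$$Q=\sum_{i\text{ even}}\sum_tP(\tau_t)q_i(t)\bar s_i(t)+\sum_{i,t}\pi_tq_i(t),\qquad Q'=\sum_{i\text{ even}}\sum_t\pi_tq_i(t)\bar s_i(t).$$

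Take $i=2\ell$ and $x=x^\ell_j$. Up to errors $O(\omega)$, the stock of $i$ exceeds its nominal value by $x$ between slots $(i-1,j)$ and $(i,j)$, and plant $i$ releases $x$ in slot $(i,j)$. Up to the same errors, its stock and release are otherwise nominal.

So the only nonlinear contribution of $x$ to the first sum in $Q$ comes from slot $(i,j)$. That contribution is $P(i)\,x\,(3-g_{\ell j}+x/2)$. The full coefficient of the linear term in $x$ is computable and is $O(N)$. In the second sum, slot $(i,j)$ contributes $\pi_tx$ plus a constant. Choose this $\pi_t=O(N)$ to make the total linear coefficient equal to $-P(i)g_{\ell j}/2$. Then, for a computable constant $Q_0$,

$$Q=Q_0+\sum_{\ell,j}\frac{P(2\ell)}2\,x^\ell_j\,(x^\ell_j-g_{\ell j})+O(N^2T\omega),\qquad|Q'|=O(N^2T).\tag{18}$$

Let $\xi_{\ell j}$ be the distance from $x^\ell_j$ to $\{0,g_{\ell j}\}$. By (17),

$$x^\ell_j(x^\ell_j-g_{\ell j})\le2\omega-\xi_{\ell j}^2.$$

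Hence there is a bound $\Gamma=O(N^2T)$, with $\Gamma\ge|Q'|$, such that for $\beta\le1/(2\Gamma)$ every feasible schedule earns at most

$$V_0+\beta Q_0+\beta^2\Gamma-\frac\omega2-\beta\sum_{\ell,j}\xi_{\ell j}^2.\tag{19}$$

Put $\overline\Pi=V_0+\beta Q_0-2\beta^2\Gamma$. If an exact cover exists, then Step 3 and (18) give $\Pi\ge\overline\Pi+\beta^2\Gamma$.

Conversely, suppose that some schedule earns at least $\overline\Pi$. Then (19) gives $\omega\le6\beta^2\Gamma$ and $\xi_{\ell j}^2\le3\beta\Gamma$. Take $\beta=1/(C\Gamma J^2\Delta^2)$ with a large constant $C$, and round each $x^\ell_j$ to the nearest point of $\{0,g_{\ell j}\}$. By (17), each equation of the layered problem then holds with an error smaller than $1/\Delta$. Both of its sides are multiples of $1/\Delta$, so it holds exactly, and an exact cover exists.

Since $\Pi=O(N^2T)$, the relative gap is at least an inverse polynomial in $NT$. A large enough $C$ also makes the price positive and the head range as small as prescribed. All the data have polynomially bounded numerators and denominators. ∎

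**Proof of Corollary 9 (No general price certificate).** In the reduction above, $\Pi\le\overline\Pi$ if and only if there is no exact cover. Certificates of the stated kind would therefore put a coNP-complete problem in NP. A scheme polynomial in $1/\varepsilon$ could be run with $\varepsilon=(NT)^{-c}$, which would give P = NP by Theorem 8. ∎

**Proof of Proposition 10 (No scheme without the assumptions).** By Petrank's theorem on three-dimensional matching [13], there is a $\gamma>0$ for which the following is NP-hard. Given triples from a set of $3n$ elements, distinguish the case in which $n$ of them are pairwise disjoint from the case in which at most $(1-\gamma)n$ are. Each element may be assumed to occur in some triple.

Use two periods for each triple, the price 1, and $k_i=K_i=3$. For each element, take a headwater with head 1 that receives one unit of water per cycle. It may release water only in the periods $2j-1$ for which the element belongs to triple $j$. All these plants discharge into one reservoir with head $1+s$. That reservoir may release only in even periods, and it must be empty at the end of each of them.

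If $y_j$ is the volume arriving in period $2j-1$, the revenue is $6n+\frac12\sum_jy_j^2$. This is a convex function on a product of simplices. So some optimum assigns each element wholly to one triple.

Suppose that $f$ triples then have $y_j=3$. These are pairwise disjoint, and

$$\sum_jy_j^2\le9f+2(3n-3f)=6n+3f.$$

Hence $\Pi=21n/2$ in the first case, and $\Pi\le(21-3\gamma)n/2$ in the second. ∎

## References

[1] Ahmed, S., Q. He, S. Li, and G. L. Nemhauser (2016): "On the computational complexity of minimum-concave-cost flow in a two-dimensional grid", *SIAM Journal on Optimization*, 26, 2059–2079.

[2] Arora, S. (1998): "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems", *Journal of the ACM*, 45, 753–782.

[3] Baker, B. S. (1994): "Approximation algorithms for NP-complete problems on planar graphs", *Journal of the ACM*, 41, 153–180.

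[4] Catalão, J. P. S., S. J. P. S. Mariano, V. M. F. Mendes, and L. A. F. M. Ferreira (2009): "Scheduling of head-sensitive cascaded hydro systems: a nonlinear approach", *IEEE Transactions on Power Systems*, 24, 337–346.

[5] Clark, A. J., and H. Scarf (1960): "Optimal policies for a multi-echelon inventory problem", *Management Science*, 6, 475–490.

[6] Cohn, E., N. Qi, U. Lall, and B. Xu (2026): "Real-time coordination of cascaded hydropower under decision-dependent uncertainty", arXiv:2603.17931.

[7] Dal Maso, G. (1993): *An introduction to Γ-convergence*. Boston: Birkhäuser.

[8] Garey, M. R., and D. S. Johnson (1978): "'Strong' NP-completeness results: motivation, examples, and implications", *Journal of the ACM*, 25, 499–508.

[9] Garey, M. R., and D. S. Johnson (1979): *Computers and intractability*. San Francisco: Freeman. (For strong NP-hardness, see also [8].)

[10] Horsley, A., and A. J. Wrobel (2005): "Profit-maximizing operation and valuation of hydroelectric plant: a new solution to the Koopmans problem", CDAM Research Report LSE-CDAM-2005-03.

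[11] Kolmogorov, A. N., and V. M. Tikhomirov (1959): "ε-entropy and ε-capacity of sets in function spaces", *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.

[12] Koopmans, T. C. (1957): "Water storage policy in a simplified hydroelectric system", in *Proceedings of the First International Conference on Operational Research*, pp. 193–227.

[13] Petrank, E. (1994): "The hardness of approximation: gap location", *Computational Complexity*, 4, 133–157.

[14] Ploussard, Q., L. Livengood, and S. Kincic (2026): "Modeling gaps in hydropower cascading system models: a systematic review of rule-based formulations", arXiv:2604.21062.

[15] Taktak, R., and C. D'Ambrosio (2017): "An overview on mathematical programming approaches for the deterministic unit commitment problem in hydro valleys", *Energy Systems*, 8, 57–79.

[16] Yakowitz, S. (1982): "Dynamic programming applications in water resources", *Water Resources Research*, 18, 673–696.
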